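# Which Day-to-Day Dynamics Select the Most Likely User Equilibrium? A Characterization for Continuous Cost-Based Rules with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** User equilibrium (UE) determines link flows but not route flows, and planners usually break the tie by maximizing entropy. The cumulative logit (CULO) model is known to select the maximum-entropy UE (MEUE). This study proves a converse. We consider discrete-time rules, shared by all origin-destination (OD) pairs, that turn a pair's past route costs into route shares. Memory is unrestricted. We require only that the rule be continuous, treat routes symmetrically, stay put when all routes cost the same, and, in a choice between two used routes, shift toward the cheaper one. Within this class, CULO is the only rule whose equilibrium limits are the MEUE on every network, and the only one whose limits always satisfy proportionality between paired alternative segments. Moreover, a rule can implement a route flow selection criterion of any kind only if its shares are a monotone function of weighted cumulative costs. Under three further regularity conditions, these results hold even when only affine or BPR costs with an arbitrarily small Lipschitz constant are allowed, the last one for histories that leave all routes in use. It follows that the discrete Smith, replicator and projection dynamics implement no selection criterion, which disproves a conjecture about the projection dynamic.

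*Keywords:* maximum entropy; traffic assignment; cumulative logit; day-to-day dynamical model; proportionality; equilibrium selection

## 1 Introduction

A user equilibrium (UE) predicts how much traffic each link carries, but it usually leaves open which travelers make up that traffic. Select link analysis and equity analysis need the missing information, so one route flow has to be chosen from a polyhedron of equilibria. Many criteria make this choice in a stable way (Lu and Nie, 2010). The standard one is maximum entropy (Rossi et al., 1989).

The maximum-entropy UE (MEUE) has an observable signature called proportionality: travelers who face the same pair of alternative segments split between them in the same ratio (Bar-Gera and Boyce, 1999). Taxi data approximately support this condition (Xie et al., 2017). On a given network, however, it is strictly weaker than entropy maximization (Bar-Gera, 2006; Borchers et al., 2015).

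Li et al. (2024a) asked which route choice behaviors, if any, lead to the MEUE, and they found one. In the cumulative logit (CULO) model of Li et al. (2024b), travelers add up past route costs and apply a logit model to the totals. Started from equal shares, CULO selects the MEUE. The same study compared CULO numerically with other day-to-day (DTD) models. It found that the replicator dynamic comes close to the MEUE, and it conjectured that the projection dynamic selects the UE nearest to its starting point.

One example cannot tell us how much the entropy principle assumes about travelers. If many behaviors lead to the MEUE, a planner may use it without believing any particular model. If only one does, then adopting the principle amounts to adopting that model. Our first question is which of these is true. The second is how badly the MEUE can fail for a behavior that is close to CULO. The third does not mention entropy: which behaviors allow route flows to be predicted from the equilibrium at all?

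Earlier work supplies sufficient conditions, along with converses of other kinds. Mirror descent selects a Bregman projection of its initial point (Gunasekar et al., 2018). Li et al. (2022) relate this structure to commutativity for reparametrized gradient flows, and Lee and Toner (2026) characterize the gradient learners that ignore the order of their data. Both start from a given form of update and allow the losses to vary exogenously. Static axioms are known for maximum entropy (Shore and Johnson, 1980; Csiszár, 1991) and for logit choice and its mixtures (Luce, 1959; Sandomirskiy et al., 2026). In our problem the form of the update is unknown, the costs are produced by the travelers themselves, and the hypothesis concerns only the limit.

### 1.1 Our contributions

We study *admissible* rules, which are continuous, symmetric, inert at ties and responsive in two-route choices (Assumption 2.2). They may depend on the whole cost history and on the date.

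First, an admissible rule always selects the MEUE if and only if it is CULO with some sequence of positive step sizes (Theorem 4.1). It is enough to require proportionality. Thus proportionality and entropy maximization, which differ as conditions on one route flow, coincide as conditions on a behavior.

Second, closeness to CULO gives no guarantee for individual OD pairs (Theorem 4.2). Under any other admissible rule, a route can end up near any two-route share in $(0,1)$ that the rule can produce, while its MEUE share is arbitrarily near one.

Third, suppose only that the limit is determined by the set of equilibria, through an arbitrary criterion. Then the shares must be a monotone function of weighted cumulative costs (Theorem 4.4). Cumulative valuation, introduced as a modeling choice, is therefore necessary for predictable route flows.

These results rest on a realization theorem (Theorem 3.1): a network with fixed cost functions can lead its travelers through any prescribed finite cost history and then settle at a UE. For *regular* rules (Assumption 2.3), an approximate version needs only affine or BPR costs with an arbitrarily small Lipschitz constant. The three results carry over to this smaller class of games, the third for histories with positive final shares. The failures we find therefore do not depend on unusual cost functions or on steps that are too large.

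### 1.2 Organization

Section 2 describes the model. Section 3 presents two network constructions, and Section 4 uses them to characterize the rules. Section 5 treats familiar dynamics, and Section 6 concludes. Proofs are in the appendices.

### 1.3 Notation

Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and "within $\epsilon$" refers to the maximum norm. We write $[z]_+=\max\{z,0\}$. For the route costs $c$ of one OD pair, $\bar c$ is $c$ minus its arithmetic mean. Superscripts $t$, $\tau$ and $T$ denote days.

## 2 Problem setting and preliminaries

A *routing game* has a finite directed graph, possibly with parallel links, and OD pairs $w$ with demands $d_w>0$. The routes of $w$ are all simple paths joining it, and there is at least one. Each link $a$ has a cost function $u_a(x_a)$ that is positive, continuously differentiable and strictly increasing on $[0,\infty)$.

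A *strategy* $p=(p_w)\in\mathbb P$ gives the route shares of every OD pair. Let $\Lambda$ be the link-route incidence matrix, with columns $\Lambda_k$, and let $\bar\Lambda$ be $\Lambda$ with each column multiplied by its demand. Link flows are $x=\bar\Lambda p$ and route costs are $c(p)=\Lambda^\top u(x)$. A strategy is a UE if it uses only cheapest routes. The UE link flow $x^*$ is unique, and the UE set is $\mathbb P^*=\{p\in\mathbb P:\bar\Lambda p=x^*\}$ (Dafermos, 1980).

### 2.1 The MEUE problem

The MEUE is the unique minimizer over $\mathbb P^*$ of
$$\phi(p)=\sum_w d_w\langle p_w,\log p_w\rangle .$$

**Definition 2.1 (Proportionality).** Take two distinct, internally disjoint paths with the same endpoints. Let routes $k$ and $l$ contain the first, and suppose that substituting the second gives routes $k'$ and $l'$. A strategy is *proportional* if $p_kp_{l'}=p_{k'}p_l$ in every such situation.

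The MEUE is proportional (Bar-Gera and Boyce, 1999). Indeed, if $p_kp_{l'}>p_{k'}p_l$, then moving a little flow from $k$ to $k'$, and the same amount from $l'$ to $l$, preserves link flows and lowers $\phi$.

### 2.2 Adjustment rules

A *history* with $n$ routes and length $T\ge0$ is a positive $n\times T$ matrix $h$. Its columns $c^0,\dots,c^{T-1}$ are daily route costs, and its row $h_k$ is the record of route $k$. A *rule* $R$ maps each history to a probability vector on its routes. In a game, $p_w^T$ is obtained by applying $R$ to $c_w(p^0),\dots,c_w(p^{T-1})$. Each OD pair thus sees only its own costs, as in the uncoupled dynamics of Hart and Mas-Colell (2003). Dependence on its own past shares is included, since those are functions of the history.

If $p^t$ converges to a UE, we call the limit the *outcome* of the game. We do not assume that every game has one.

In the next two assumptions, $p=R(h)$, and $p^+=R(h,c)$ is the response after one more day with costs $c$. A day on which all routes cost the same is a *tie*.

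**Assumption 2.2 (Admissible rule).**

- **(A1)** For each $n$ and $T$, the rule is continuous, and permuting the routes permutes the shares.
- **(A2)** If $c$ is a tie, then $p^+=p$.
- **(A3)** If $n=2$, $p>0$ and $c_1<c_2$, then $p_1^+>p_1$.

By (A1), the process starts from equal shares. Conditions (A2) and (A3) are weak discrete-time forms of the requirements for a rational behavior adjustment process (Yang and Zhang, 2009).

**Assumption 2.3 (Regular rule).** The rule is admissible and satisfies the following.

- **(B1)** Adding the same number to all costs on any one day does not change $R(h)$.
- **(B2)** For all $n$ and $\rho>0$ there is $\kappa\ge1$ such that $p\ge\rho$ and $\|\bar c\|\le1/\kappa$ imply
$$\|p^+-p\|\le\kappa\|\bar c\|,\qquad \langle c,p^+-p\rangle\le-\|\bar c\|^2/\kappa .$$
- **(B3)** There is $\gamma>0$ such that, for two routes, $p_1^{t+1}-p_1^t=(\gamma+o(1))(c_2^t-c_1^t)$ as $\sum_{\tau\le t}|c_2^\tau-c_1^\tau|\to0$, uniformly in $t$.

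Every theorem below holds in each of two settings.

- **Setting I.** The rule is admissible, and all routing games are allowed. Every history is called *testable*.
- **Setting II.** The rule is regular, and numbers $m\ge1$ and $L>0$ are fixed arbitrarily. The allowed games have costs $u_a(x)=\alpha_a+\beta_ax^m$ with $\alpha_a,\beta_a>0$, and satisfy $\max_{\mathbb P}\|\nabla c\|_2\le L$. A history is *testable* if $R(h)>0$.

The cases $m=1$ and $m=4$ give affine and standard BPR costs. In both settings the testable histories form an open set that contains all histories made of ties.

### 2.3 The CULO model

Given weights $\eta^0,\eta^1,\ldots>0$, the *cumulative valuation* of a history is
$$s(h)=\sum_{t<T}\eta^tc^t. \tag{1}$$
A rule *is CULO* if, for some such weights, $R_k(h)=e^{-s_k(h)}/\sum_l e^{-s_l(h)}$ for every history. The logit parameter is absorbed into the weights.

The following sufficient condition is essentially known (Gunasekar et al., 2018; Li et al., 2024a). Appendix A gives a short proof that covers limits with unused routes.

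**Proposition 2.4.** *Suppose $R(h)$ minimizes $\langle s(h),p\rangle+\psi(p)$ over probability vectors, where $\psi$ is continuous and strictly convex on each simplex. Then every outcome minimizes $\sum_wd_w\psi(p_w)$ over $\mathbb P^*$. In particular, every outcome of CULO is the MEUE.*

## 3 Realization of cost histories

To learn about a rule from its outcomes, we need games whose outcomes reveal $R(h)$ for a history $h$ of our choice. The cost functions cannot change over time, so the history must be generated by other travelers who follow the same rule.

Let $G$ be an acyclic graph with OD pairs. A *script* $g$ of length $T\ge1$ assigns a positive vector $g_a\in\mathbb R^T$ to every link. Summing along routes gives a history for each OD pair, and $R[g]$ denotes the resulting strategy. The script is testable if all these histories are.

An *extension* of $G$ replaces every link by a chain of at least two links. For each chain link $(i,j)$ it adds a new node $o$, an *access* link $(o,i)$, a *bypass* link $(o,j)$, and an *auxiliary* OD pair $(o,j)$. This pair has exactly two routes: route 1 takes the access link and the chain link, and route 2 takes the bypass. The original OD pairs gain no routes.

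**Theorem 3.1.** *Let $g,g'$ be testable scripts of equal length on $G$, and let $\epsilon>0$. There are strategies $\hat p,\hat p'$ on $G$, within $\epsilon$ of $R[g],R[g']$, with the following property. For every positive demand vector $d$ on $G$, there are two allowed games such that:*

1. *They have the same extension of $G$ as their graph and the same demands. The demands of the original pairs are proportional to $d$.*
2. *They have outcomes $(\bar p,y)$ and $(\bar p',y)$, with the same auxiliary shares $y$.*
3. *The strategy $\bar p$ is within $\epsilon$ of $R[g]$ and induces the same link flows as $\hat p$. The same holds for $\bar p'$, $R[g']$ and $\hat p'$.*

*Proof.* See Appendices B.1 and B.2. ∎

The strategies $\hat p,\hat p'$ are fixed before $d$ is chosen. This will let us tune the demands so that the two games have exactly equal link flows.

The second construction hides a change of route flows from the link flows. A *fan* has one origin and several destinations, each joined to the origin by two-link routes with private middle nodes. Any list of histories of equal length comes from a script on a fan. A vector indexed by the routes of a fan is *balanced* if it sums to zero over each OD pair.

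**Lemma 3.2.** *Let $\nu\ne0$ be a balanced integer vector and $N=\|\nu\|_1/2$. One can add nodes, links and $7N$ OD pairs $f$ to the fan, each with exactly two routes $f^+,f^-$, so that the graph stays acyclic, no new link leaves an old node, and:*

1. *$\sum_k\nu_k\Lambda_k=\sum_f(\Lambda_{f^+}-\Lambda_{f^-})$.*
2. *A combination $\sum_f\mu_f(\Lambda_{f^+}-\Lambda_{f^-})$ vanishes on all new links if and only if all $\mu_f$ are equal.*
3. *Every script on the fan extends to a script with $h_{f^+}-h_{f^-}=\frac1{7N}\sum_k\nu_kh_k$ for all $f$.*

*Proof.* See Appendix B.3. ∎

We call the added part a *patch* for $\nu$. Several patches can be attached to one fan without interfering, because no path can enter a patch from outside.

## 4 Rules that select a route flow

### 4.1 MEUE and proportionality

**Theorem 4.1.** *In either setting, the following are equivalent.*

1. *The rule is CULO.*
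2. *Every outcome of an allowed game is its MEUE.*
3. *Every outcome of an allowed game is proportional.*

*Proof.* See Appendix C.1. ∎

If proportionality is a consequence of behavior, and so holds on every network, then all the higher-order conditions for maximum entropy hold as well.

The inertia condition (A2) cannot be dropped. The proof of Proposition 2.4 also works when the weights in (1) depend on $T$. Logit choice with fading memory therefore selects the MEUE whenever it converges to a UE, but its shares keep moving during ties.

### 4.2 The size of the discrepancy

**Theorem 4.2.** *In either setting, suppose the rule is not CULO. Let $h^\circ$ be a two-route history with $R_1(h^\circ)\in(0,1)$, and let $\epsilon>0$. Some allowed game has an outcome and a two-route OD pair whose first route has a share within $\epsilon$ of $R_1(h^\circ)$ in the outcome, and above $1-\epsilon$ in the MEUE.*

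*Proof.* See Appendix C.2. ∎

The proof adds up many copies of one small departure from CULO and concentrates their effect on a single OD pair. That pair has a small demand. The theorem thus concerns predictions for individual OD pairs, and it does not assert a large average error.

### 4.3 Other selection criteria

**Definition 4.3.** A rule is *predictable* if any two allowed games with the same graph, OD pairs, demands and UE link flow have the same outcome whenever both have one.

Two such games have the same set $\mathbb P^*$. A rule that implements any criterion for choosing a point of $\mathbb P^*$, without further reference to the cost functions, is therefore predictable. The criterion need not be continuous or come from an optimization problem, and it may differ across networks and demands.

**Theorem 4.4.** *In either setting, suppose the rule is predictable. There are weights $\eta^t>0$ such that the valuation (1) has the following properties for all testable histories $h,h'$ with the same number of routes.*

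1. *If $s(h)-s(h')$ is a constant vector, then $R(h)=R(h')$.*
2. *$\langle R(h)-R(h'),\,s(h)-s(h')\rangle\le0$.*
3. *For two routes, $R_1(h)-\frac12$ has the sign of $s_2(h)-s_1(h)$.*

*Proof.* See Appendix C.3. ∎

However much the travelers remember, their choices can depend on only one running total per route. Proposition 2.4 is a partial converse: it gives predictability when the monotone choice map comes from a strictly convex function. We do not claim that every monotone choice map is predictable.

## 5 Comparison with other dynamical models

### 5.1 Projection, Smith and replicator dynamics

For a step size $\eta>0$, the discrete dynamics examined by Li et al. (2024a) are
$$
\begin{aligned}
\text{projection:}\quad&p^+=\Pi(p-\eta c),\\
\text{Smith:}\quad&p_k^+=p_k+\eta\textstyle\sum_l\big(p_l[c_l-c_k]_+-p_k[c_k-c_l]_+\big),\\
\text{replicator:}\quad&p_k^+=p_k-\eta p_k\big(c_k-\langle p,c\rangle\big),
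\end{aligned}
$$
where $\Pi$ is Euclidean projection onto the simplex. We start them from equal shares. To define the last two on all histories, we apply $\Pi$ whenever a share would become negative.

**Corollary 5.1.** *Fix any $\eta>0$, $m\ge1$ and $L>0$. Each of the three dynamics is regular, and none is predictable in Setting II. For each dynamic and each $\epsilon>0$, some allowed game has a route whose share is below $\epsilon$ in the outcome and above $1-\epsilon$ in the MEUE.*

*Proof.* See Appendix D. ∎

The UE nearest to the equal-share strategy depends only on $\mathbb P^*$. The projection conjecture of Li et al. (2024a, Section 5.2 of the arXiv version) would therefore make that dynamic predictable. Hence the conjecture is false, even for affine costs and arbitrarily small $\eta L$.

Likewise, no bound on $\eta L$ makes the replicator dynamic approximate all MEUE shares on all networks. This is compatible with its approaching the MEUE as $\eta\to0$ on a fixed network.

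### 5.2 Heterogeneous CULO travelers

**Corollary 5.2.** *Suppose each OD pair consists of the same finite mixture of CULO travelers with constant step sizes, at least two of which differ. The aggregate rule is regular and is not CULO. Hence some outcome in Setting II violates proportionality, and Theorem 4.2 applies.*

*Proof.* See Appendix D. ∎

## 6 Conclusions

Among admissible rules, predictable route flows require cumulative valuation, and proportionality further requires logit choice. The behavioral foundation that Li et al. (2024a) gave for the MEUE is thus the only one in this class. It is also sensitive, since it fails once travelers learn at different speeds.

Several questions remain. Our networks are built for the purpose and can be large, so the size of the discrepancy on real road networks is an empirical matter. Discontinuous rules such as best response, rules without inertia, and rules that use network-wide information lie outside the analysis. It would also be useful to determine exactly which monotone choice maps are predictable.

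## Appendix A. Proof of Proposition 2.4

Write $\Psi(p)=\sum_wd_w\psi(p_w)$. On day $T$ the valuations are $s^T=\Lambda^\top v^T$, where $v^T=\sum_{t<T}\eta^tu(x^t)$. Thus $\sum_wd_w\langle s_w^T,p_w\rangle=\langle v^T,\bar\Lambda p\rangle$ depends only on link flows. It follows that $p^T$ minimizes $\Psi$ among the strategies with its link flows.

Let $\bar p$ be the outcome, $p\in\mathbb P^*$ and $0<\lambda<1$. For large $T$ we have $p^T\ge\lambda\bar p$, so $p^T+\lambda(p-\bar p)$ is a strategy with the same link flows as $p^T$. Hence $\Psi(p^T)\le\Psi(p^T+\lambda(p-\bar p))$. Let $T\to\infty$ and then $\lambda\to1$. CULO is the case $\psi(p)=\langle p,\log p\rangle$. ∎

## Appendix B. Proofs in Section 3

Number the nodes of $G$ so that the numbers increase along links, and let $\ell_a>0$ be the increase along link $a$. Under link costs proportional to $\ell_a$, all routes of an OD pair tie.

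### B.1 Proof of Theorem 3.1 in Setting I

We obtain $\bar p=\hat p=R[g]$ and $\bar p'=\hat p'=R[g']$ exactly.

**Step 1: a share that peaks on a chosen day.** Give two routes the costs $(1+\Delta^t,1-\Delta^t)$ on days $t=0,\dots,T$, where $|\Delta^t|<1$, and let $y^t$ be the share of route 1. Fix $\tau\in\{0,\dots,T\}$.

First choose $\Delta^0<\dots<\Delta^{\tau-1}<0$. If these are near zero, (A1)–(A3) give $\frac12=y^0<\dots<y^\tau<1$. Next choose $\Delta^\tau>\dots>\Delta^T=0$. If these are near enough to zero, the same conditions give
$$y^\tau>\dots>y^T>y^{\tau-1},$$
where $y^{-1}$ means $0$. Denote the two sequences by $\Delta_\tau$ and $y_\tau$. Each has distinct entries, they are ordered in the same way, and both peak at $t=\tau$.

**Step 2: splitting the script.** Extend the script by $g_a^T=\ell_a$. For small $\theta>0$, set
$$b_{a\tau}^t=\theta y_\tau^t+\mathbf 1_{\{t=\tau\}}\Big(g_a^t-\theta\sum_{\tau'}y_{\tau'}^t\Big).$$
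Then $b_{a\tau}$ is positive and ordered like $y_\tau$, and $\sum_\tau b_{a\tau}^t=g_a^t$.

**Step 3: the game.** Let $x_a^t$ be the flow that the original pairs place on link $a$ on day $t\le T$ if they have experienced the script up to then. Replace $a$ by a chain with $M$ links for each $\tau$, and give every auxiliary pair demand $H$. For each such pair, prescribe the following flows and costs on days $t\le T$.

| Link | Flow | Cost |
|---|---|---|
| chain | $Hy_\tau^t+x_a^t$ | $b_{a\tau}^t/M$ |
| access | $Hy_\tau^t$ | $1+\Delta_\tau^t-b_{a\tau}^t/M$ |
| bypass | $H(1-y_\tau^t)$ | $1-\Delta_\tau^t$ |

For large $H$ and $M$, the flows and costs in each row are positive and have the same strict order in $t$. They can therefore be interpolated by a positive, strictly increasing, continuously differentiable cost function.

By induction on $t$, the process follows the table through day $T$. On that day every OD pair faces a tie, so the state is a UE, and by (A2) it never changes again. The same $H$, $M$ and sequences $y_\tau$ can be used for both scripts. ∎

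### B.2 Proof of Theorem 3.1 in Setting II

By (B1), the rule extends to histories with arbitrary real entries. Write $\chi(x)=x^m$ and $\bar\chi=\chi'(2)$. Choose $\rho\in(0,\frac14]$ with $R[g],R[g']\ge3\rho$, and assume $\epsilon\le\rho$. Let $\kappa$ satisfy (B2) for this $\rho$, for $n=2$ and for all route counts in $G$. Fix $\bar\beta>0$ with
$$4\bar\chi\bar\beta\le\min\{\kappa^{-3},\gamma^{-1},L\}. \tag{2}$$

**Step 1: signals of isolated pairs.** Consider a two-route pair with unit demand. When route 1 has share $y$, let the cost difference be
$$c_1-c_2=\beta\big[\chi(y)-\chi(y^*)-\chi(1-y)+\chi(1-y^*)\big].$$
Call $(\beta,y^*)$ a *type* if $0<\beta\le\bar\beta$, $|y^*-\frac12|\le\frac18$, and the process satisfies $\sum_t|y^t-y^*|<\infty$. Its *signal* is the sequence $\omega^t=\chi(y^t)-\chi(y^*)$, which lies in $\ell^1$.

Fix $\beta$, let $y^*=\frac12-\theta$, and put $\lambda=1-2\gamma\beta\chi'(\frac12)\in(0,1)$. As $\theta\to0$, (B3) gives
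$$y^{t+1}-y^*=(\lambda+o(1))(y^t-y^*)$$
uniformly in $t$. This follows by induction: while the earlier ratios lie in $(0,\frac{1+\lambda}2)$, the absolute cost differences so far sum to $O(|\theta|)$. Hence $(\beta,y^*)$ is a type for small $|\theta|$, and dominated convergence gives
$$\omega/\theta\to\chi'(\tfrac12)\,(1,\lambda,\lambda^2,\dots)\quad\text{in }\ell^1 .$$

Here $\theta$ may have either sign, and $\lambda$ ranges over an interval. These geometric sequences span a dense subspace of $\ell^1$, because a bounded sequence that annihilates them has a power series vanishing on an interval. Therefore nonnegative combinations of signals are dense in $\ell^1$.

**Step 2: the process without feedback.** Choose finitely many types $j$ and weights $\xi_{aj}>0$ so that, for every link $a$, the sequence $\sum_j\xi_{aj}\omega_j$ is close in $\ell^1$ to $(g_a,0,0,\dots)$. Feed these sequences to the original OD pairs as link costs.

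By continuity, the shares on day $T$ are close to $R[g]$. By (B2), the later movement of each pair is at most $\kappa\sum_{t\ge T}\|\bar c^t\|$, which is small. With a good enough approximation, the shares converge to a strategy $\hat p$ within $\epsilon/2$ of $R[g]$. In particular, $\hat p\ge2\rho$.

Define $\xi'_{aj}$ and $\hat p'$ from $g'$ in the same way. We may use the same types for both scripts, by taking the union and giving tiny weights to unneeded types. Nothing so far depends on $d$. We now treat $g$. The parameters $M$ and $\sigma$ below need only be large enough and small enough, respectively, so they can be shared with $g'$.

**Step 3: the game.** Give the original pairs demands $\sigma d$ and the auxiliary pairs demand $1$. Replace link $a$ by a chain with $M$ links for each type $j$. For such a link, the coefficients of $\chi$ are

- $\xi_{aj}/M$ on the chain link,
- $\beta_j-\xi_{aj}/M$ on its access link, which is positive for large $M$,
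- $\beta_j$ on its bypass.

Let $x^*$ be the link flow of $(\hat p,y^*)$. Choose the constant terms so that, at $x^*$, these three links cost $\Theta\ell_a$, $\Theta$ and $\Theta(\ell_a+1)$. For large $\Theta$ all constant terms are positive. All chains have equal length, so every OD pair faces a tie at $x^*$. Thus $x^*$ is the UE link flow.

For small $\sigma$, all feasible link flows are at most $2$. In $\nabla c$, the block with auxiliary rows and columns is diagonal, with entries at most $\bar\chi\bar\beta\le L/4$. The block with original rows and auxiliary columns has $O(M)$ entries of size $O(1/M)$, so its norm is $O(M^{-1/2})$. For fixed $M$, the original columns are $O(\sigma)$. Fix $M$ large. The game is then allowed for all small $\sigma$.

By (B1), we may replace $u(x)$ by $u(x)-u(x^*)$ from now on. At $\sigma=0$ the process is that of Steps 1 and 2, and on any fixed number of days it depends continuously on $\sigma$. It remains to control the infinite horizon.

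**Step 4: the auxiliary pairs settle.** Let $v^t=p^t-\hat p$ for the original pairs and $e^t=y^t-y^*$ for the auxiliary pairs. Let $K\ge1$ denote constants independent of $t$, $\sigma$ and the number $\zeta$ introduced below. There is a neighborhood $\mathcal N$ of $(v,e)=(0,0)$, independent of small $\sigma$, on which (B2) applies to every OD pair and all auxiliary shares lie in $[\frac14,\frac34]$.

In $\mathcal N$, auxiliary pair $i$ has cost difference $b\,e_i+O(\sigma\|v\|)$, where the mean slope $b$ lies in $[1/K,\,2\bar\chi\bar\beta]$. By (B2), its share changes by minus this difference times a factor in $[\frac1{2\kappa},\frac\kappa2]$. Using (2), we obtain a constant $K$ such that
$$\|e^{t+1}\|\le(1-1/K)\|e^t\|+K\sigma\|v^t\|,\qquad \|v^{t+1}-v^t\|\le K\big(\|e^t\|+\sigma\|v^t\|\big). \tag{3}$$
With this $K$, the quantity $W=\|v\|+K^2\|e\|$ satisfies $W^{t+1}\le(1+2K^3\sigma)W^t$.

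Fix a small $\zeta>0$. The process at $\sigma=0$ converges, so there is a day $T_1$ with $W^{T_1}\le\zeta$ for all small $\sigma$. Put $T_2=T_1+\lceil\sigma^{-1/2}\rceil$. For small $\sigma$, induction gives $W^t\le2\zeta$ on $[T_1,T_2]$, and the state stays in $\mathcal N$. Iterating the first inequality in (3) then gives $\|e^{T_2}\|\le K\sigma\zeta$, with a larger $K$. Therefore
$$\|x^{T_2}-x^*\|\le K\sigma\zeta. \tag{4}$$

**Step 5: the remaining motion is short.** We use the finite-length argument for descent methods (see Attouch et al., 2013), keeping track of $\sigma$. Define
$$E=\sum_a\int_{x_a^*}^{x_a}\big(u_a(z)-u_a(x_a^*)\big)\,dz,\qquad \Gamma=\sum_w\tilde d_w\|\bar c_w\|^2,$$
where the sums run over the extension and $\tilde d$ denotes its demands. Write $\bar c=(\bar c_w)$, so that $\Gamma\ge\sigma\|\bar c\|^2/K$.

Consider one step from a state in $\mathcal N$, with increments $\delta x,\delta y,\delta v$. By (B2), the first-order change in $E$ is at most $-\Gamma/\kappa$. Each link belongs to exactly one auxiliary pair $i$ and satisfies $(\delta x_a)^2\le2(\delta y_i)^2+K\sigma^2\|\delta v\|^2$. The three coefficients of a pair sum to at most $2\bar\beta$, and $2(\delta y_i)^2\le\kappa^2\|\bar c_i\|^2$. Also $\sigma\|\delta v\|^2\le K\Gamma$. The second-order remainder is thus at most $(\bar\chi\bar\beta\kappa^2+K\sigma)\Gamma$. By (2), for small $\sigma$,
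$$E^t-E^{t+1}\ge\frac{\Gamma^t}{2\kappa}\ge\frac{\sigma\|\bar c^t\|^2}{K}. \tag{5}$$

In $\mathcal N$ every link carries flow at least $\frac14$, so $\|x-x^*\|^2\le KE$. By linear algebra, $x-x^*=\Lambda z$ for some $z$ that sums to zero over each OD pair and satisfies $\|z\|\le K\|x-x^*\|$. Hence
$$E\le\langle u(x)-u(x^*),x-x^*\rangle=\langle\bar c,z\rangle\le K\|\bar c\|\sqrt E. \tag{6}$$

Together, (5) and (6) give $\sqrt{E^t}-\sqrt{E^{t+1}}\ge\sigma\|\bar c^t\|/K$. This also holds when $E^t=0$, since then $\bar c^t=0$ and the state is fixed. Summing from day $T_2$ for as long as the state remains in $\mathcal N$, and using (4), we get
$$\sum_t\|\bar c^t\|\le K\sqrt{E^{T_2}}/\sigma\le K\zeta .$$
By (B2), the shares move by at most $K\zeta$ in total.

Choose $\zeta$ small, and then $\sigma$ small. The state never leaves $\mathcal N$, and it converges to a point whose original shares are within $\epsilon/2$ of $\hat p$. By (6), the limiting link flow is $x^*$. The limit is therefore a UE, and its bypass flows show that the auxiliary shares are $y^*$. The original shares then induce the same link flows as $\hat p$. ∎

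### B.3 Proof of Lemma 3.2

Let $O$ be the origin, and name each route after its middle node. Write $\nu$ as a sum of $N$ vectors, the $r$-th having $+1$ on a route $k_r$ and $-1$ on a route $l_r$ with the same destination $D_r$. No route occurs both as a $k_r$ and as an $l_{r'}$. Indices $r$ are taken modulo $N$.

Add a node $Z$ and, for each $r$, nodes $A_r,A'_r,B_r,B'_r,C_r$. For each $r$, add the seven OD pairs with the following routes. The new links are those in the table that are not already in the fan.

| | $f^+$ | $f^-$ |
|---|---|---|
| 1 | $A_r\to O\to k_r$ | $A_r\to B_r\to k_r$ |
| 2 | $B_r\to k_r\to D_r$ | $B_r\to C_r\to D_r$ |
| 3 | $B'_r\to C_r\to D_r$ | $B'_r\to l_r\to D_r$ |
| 4 | $A_{r+1}\to B'_r\to l_r$ | $A_{r+1}\to O\to l_r$ |
| 5 | $A'_r\to B_r\to C_r$ | $A'_r\to B'_r\to C_r$ |
| 6 | $Z\to A_r\to B_r$ | $Z\to A'_r\to B_r$ |
| 7 | $Z\to A'_r\to B'_r$ | $Z\to A_{r+1}\to B'_r$ |

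Place $Z$ on level 0, the nodes $A_r,A'_r$ on level 1, the nodes $O,B_r,B'_r$ on level 2, the middle nodes and $C_r$ on level 3, and the destinations on level 4. Every link rises one level. So the graph is acyclic, and all routes of the new pairs have two links. Inspecting the possible intermediate nodes shows that the listed routes are the only ones. For rows 1 and 4 this uses $k_r\ne l_{r-1}$.

Each new link occurs exactly twice, once in an $f^+$ and once in an $f^-$. The old links that remain in the sum form route $k_r$ with a plus sign and route $l_r$ with a minus sign. This proves part 1.

A combination vanishes on the new links exactly when pairs that share a new link have equal coefficients. Rows 1, 2, 3, 4 are linked in this way in sequence, and row 4 is linked to row 1 for $r+1$. Rows 5, 6, 7 are linked to rows 2, 1, 4, respectively. This proves part 2.

For part 3, work one day at a time. By part 2, the linear map from the costs of new links to the differences $(c_{f^+}-c_{f^-})_f$ has as its image all vectors with sum zero. By part 1, once the old links are included, the differences always sum to $\sum_k\nu_kc_k$. They can therefore be made equal.

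To make the new costs positive, assign potential $0$ to the old nodes, $-1$ to $C_r$, $-2$ to $B_r,B'_r$, $-3$ to $A_r,A'_r$, and $-4$ to $Z$. Add to each link a large multiple of its increase in potential. This changes no cost difference within an OD pair. ∎

## Appendix C. Proofs in Section 4

For a fixed length $T$, let $U$ be the set of histories with $R(h)>0$.

**Lemma C.1.** *Suppose that for each $T$ there is $\eta\in\mathbb R^T$ such that $R_k(h)/R_l(h)=\exp\langle\eta,h_l-h_k\rangle$ for all $k,l$ on a dense subset of $U$. Then the rule is CULO.*

*Proof.* By continuity, the rule equals the logit formula on the closure of $U$, and so it is positive there. For each $n$, the set $U$ is thus open, closed and nonempty in a connected space, and it contains every history. Appending a tie and using (A2) shows that the weights for length $T+1$ extend those for length $T$. They are positive by (A3). ∎

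We also use a *test graph*. It has nodes $o,o',i,j$, links $(o,i)$ and $(o',i)$, two parallel links $(i,j)$, and $n-2$ parallel links $(o,j)$. Its OD pairs are $(o,j)$ and $(o',j)$, and their routes 1 and 2 use the links $(i,j)$.

Let $h$ have $n$ routes and $\tilde h$ two routes, with $h_2-h_1=\tilde h_2-\tilde h_1$. Then a script gives these histories to the two OD pairs. Assign $[h_1-h_2]_++\theta$ and $[h_2-h_1]_++\theta$ to the links $(i,j)$, for small $\theta>0$. The remaining links are then determined and positive.

### C.1 Proof of Theorem 4.1

Proposition 2.4 gives $1\Rightarrow2$, and Section 2.1 gives $2\Rightarrow3$. Assume statement 3 and fix $T\ge1$.

Apply Theorem 3.1 to the test graph. The chains that replace the links $(i,j)$ are alternative segments for both OD pairs. Letting $\epsilon\to0$ gives
$$R_1(h)R_2(\tilde h)=R_2(h)R_1(\tilde h) \tag{7}$$
for testable $h,\tilde h$ with $h_2-h_1=\tilde h_2-\tilde h_1$.

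For two routes we can write $R_1(h)=F(h_2-h_1)$, with $F$ continuous on $\mathbb R^T$ and $F(0)=\frac12$. This follows from (7) in Setting I and from (B1) in Setting II. By (7) and symmetry,
$$\frac{R_k(h)}{R_k(h)+R_l(h)}=F(h_l-h_k)\quad\text{if }h\in U\text{ and }0<F(h_l-h_k)<1. \tag{8}$$

We claim that $0<F<1$ everywhere. Otherwise there is a $\Delta$ with $F(\Delta)\in\{0,1\}$ and $0<F(\lambda\Delta)<1$ for $0\le\lambda<1$. Let $h(\lambda)$ have rows $b$, $b+\lambda\Delta/2$ and $b+\lambda\Delta$, where $b$ is large and positive. For $\lambda\in[0,1]$, the number $F(\lambda\Delta/2)$ is bounded away from 0 and 1. By (8), the three shares have a uniform positive lower bound whenever $h(\lambda)\in U$.

The set of such $\lambda$ is therefore open and closed in $[0,1]$. It contains 0, so it is all of $[0,1]$. Applying (8) to routes 1 and 3 now bounds $F(\lambda\Delta)$ away from 0 and 1 for $\lambda<1$. This contradicts continuity at $\lambda=1$.

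Thus $J=\log\frac F{1-F}$ is finite and continuous, and $R_k(h)/R_l(h)=e^{J(h_l-h_k)}$ on $U$. This makes $U$ closed, so it contains every history. Three-route histories give Luce's product rule, $J(\Delta+\Delta')=J(\Delta)+J(\Delta')$. A continuous additive function is linear, and Lemma C.1 applies. ∎

### C.2 Proof of Theorem 4.2

**Step 1: one violation.** We claim that some fan carries histories in $U$, of a common length, and a balanced integer vector $\nu^\circ$ with
$$\sum_k\nu_k^\circ h_k=0,\qquad V:=\sum_k\nu_k^\circ\log p_k<0,$$
where $p$ collects the responses to these histories.

Suppose not. Since $\nu^\circ$ can be negated, the first equation then always implies $V=0$. Fix $T$, and consider all fans with rational histories in $U$ and all balanced rational vectors $\nu$. Fans can be merged and denominators cleared, so
$$\sum_k\nu_kh_k\ \mapsto\ \sum_k\nu_k\log p_k$$
is a well-defined $\mathbb Q$-linear map on a subspace of $\mathbb Q^T$. It equals $-\langle\eta,\cdot\rangle$ for some $\eta\in\mathbb R^T$. By Lemma C.1 the rule is CULO, a contradiction.

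**Step 2: amplification.** Add two OD pairs to the fan, a *target* and a *twin*, both with history $h^\circ$. Append ties so that all histories have the same length. For a positive integer $M$, let $\nu$ equal $M\nu^\circ$ on the old pairs, $(1,-1)$ on the target and $(-1,1)$ on the twin. Then $\sum_k\nu_kh_k=0$.

Attach a patch for $\nu$ and extend the script by Lemma 3.2. The two routes of each patch pair have identical records, so their shares are $\frac12$. Give the target demand $d_0$ and all other pairs demand 1. Apply Theorem 3.1 with accuracy $\epsilon_0$, small enough that $\hat p>0$.

**Step 3: the MEUE.** The bypass flows fix the auxiliary shares in every UE. By Lemma 3.2, and because the routes of the fan are link-disjoint, the other UE route flows differ from those of $\hat p$ by a multiple $\mu z$ of one vector. Here $z$ equals $\nu$ on the fan, $-1$ on each $f^+$ and $+1$ on each $f^-$. We measure flows in the units of $d$.

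Since $\hat p>0$ and entropy has infinite slope at zero, the MEUE $q$ is positive on these routes and satisfies $\langle z,\log q\rangle=0$. Feasibility for the target requires $|\mu|\le d_0$. So, as $d_0,\epsilon_0\to0$, the MEUE shares of all the other pairs tend to their scripted responses. The equation $\langle z,\log q\rangle=0$ then gives, for the target,
$$\log\frac{q_1}{q_2}\ \longrightarrow\ -MV+\log\frac{R_1(h^\circ)}{R_2(h^\circ)} .$$
Choose $M$ large, and then $d_0$ and $\epsilon_0$ small. We get $q_1>1-\epsilon$, while the outcome share is within $\epsilon_0\le\epsilon$ of $R_1(h^\circ)$. ∎

### C.3 Proof of Theorem 4.4

The passage from a cancellation property to a linear index follows an idea from measurement theory (Scott, 1964). The perturbation in Step 3 is that of Minty (1962). Fix $T\ge1$.

**Step 1: two-route shares depend only on differences.** In Setting II this is (B1). In Setting I, take the test graph with $n=2$ and equal demands. Let one script give $h,\tilde h$ to the two OD pairs, and let the other exchange them. The exact construction of Appendix B.1 yields two games with equal UE link flows, so $R(h)=R(\tilde h)$. Write $R_1(h)=F(h_2-h_1)$.

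**Step 2: a cone is proper.** For testable $h,h'$ of length $T$ with the same number of routes, put $\delta=R(h)-R(h')$ and form
$$\Big(\sum_k\delta_kh_k,\ \sum_k\delta_kh'_k\Big)\in\mathbb R^{2T}.$$
We claim that the convex cone generated by these vectors is not $\mathbb R^{2T}$.

Suppose it is. Let $\mathbf e_0\in\mathbb R^T$ be the unit vector of day 0, and represent both $(\mathbf e_0,0)$ and $(-\mathbf e_0,0)$ as positive combinations. Multiply the first representation by $1+\theta$, with $\theta>0$, and add the second.

Build a fan with one OD pair $i$ for each term, and let its demand $d_i$ be the coefficient of that term. The fan carries two scripts, one for the unprimed histories and one for the primed histories. The balanced vector $\pi=(d_i\delta_i)_i$ satisfies
$$\sum_k\pi_kh_k=\theta\mathbf e_0,\qquad\sum_k\pi_kh'_k=0,$$
and $\|\pi\|_1$ is bounded away from zero as $\theta\to0$.

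For balanced $\nu\ne0$, define
$$\Delta(\nu)=-\frac2{7\|\nu\|_1}\sum_k\nu_kh_k,$$
and define $\Delta'(\nu)$ from the primed histories in the same way. For small $\theta$, conditions (A1)–(A3) give
$$0<F(\Delta(\nu))<F(\Delta'(\nu))<1 \tag{9}$$
at $\nu=\pi$. These inequalities persist near $\pi$ and under positive scaling. Take a small rational simplex around $\pi$ in the space of balanced vectors, and scale its vertices to integer vectors $\nu^{(j)}$. Each satisfies (9), and every balanced vector near $\pi$ is a strictly positive combination of them.

Attach a patch for each $\nu^{(j)}$ and extend both scripts. In patch $j$, every route $f^+$ has scripted share $F(\Delta(\nu^{(j)}))$ under the first script and $F(\Delta'(\nu^{(j)}))$ under the second. By (9), both scripts are testable.

Obtain $\hat p,\hat p'$ from Theorem 3.1 with small $\epsilon$. Then $\hat p_{f^+}<\hat p'_{f^+}$ for all $f$, and on the fan
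$$\big(d_i(\hat p_i-\hat p'_i)\big)_i=\sum_j\mu_j\nu^{(j)}\quad\text{with all }\mu_j>0 .$$
Give pair $f$ of patch $j$ the positive demand $\mu_j/(\hat p'_{f^+}-\hat p_{f^+})$. By Lemma 3.2, the link flows of $\hat p$ and $\hat p'$ differ by
$$\sum_j\mu_j\Big(\sum_k\nu_k^{(j)}\Lambda_k-\sum_{f\text{ in patch }j}(\Lambda_{f^+}-\Lambda_{f^-})\Big)=0 .$$
The two games of Theorem 3.1 therefore have the same UE link flow. Their outcomes differ, because $\pi\ne0$ and $\epsilon$ is small. This contradicts predictability and proves the claim.

**Step 3: the weights.** A convex cone other than $\mathbb R^{2T}$ lies in a closed half-space through the origin. So there is $(a,b)\ne0$ with
$$\langle R(h)-R(h'),\,ha-h'b\rangle\le0$$
for all testable pairs. Exchanging $h$ and $h'$ gives the same inequality with $a$ and $b$ exchanged.

Call a two-route history a *day-$t$ probe* if route 1 is slightly cheaper on day $t$ and all other days are ties. Probes are testable and have $R_1>\frac12$. Comparing probes with a history of ties shows that $a,b\ge0$. Thus $\eta=a+b$ is nonnegative and nonzero. Adding the two inequalities gives part 2 for length $T$, with $s(h)=h\eta$.

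Now suppose $s(h)-s(h')$ is constant. For a vector $v$ and small $\theta>0$, let $h_\theta$ be $h$ with $\theta v$ added to every column. It is testable, and part 2 gives $\langle R(h_\theta)-R(h'),v\rangle\le0$. Let $\theta\to0$ with $v=R(h)-R(h')$. This proves part 1 for length $T$. Every $\eta^t$ is positive, since otherwise part 1 would give a day-$t$ probe equal shares.

For part 3, equal valuations give equal shares by part 1. If $s_2(h)>s_1(h)$, compare $h$ with a probe $h'$ whose valuation gap is smaller. Part 2 gives $R_1(h)\ge R_1(h')>\frac12$. The remaining case is symmetric.

**Step 4: different lengths.** Normalize $\eta^0=1$ for each $T$. Appending a tie does not change the shares. By part 3, the weights for length $T$ and the first $T$ weights for length $T+1$ define linear forms with the same sign near the origin. They are thus proportional, and hence equal. One sequence of weights serves all lengths. Histories of different lengths are compared by appending ties to the shorter one. ∎

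## Appendix D. Proofs in Section 5

**Proof of Corollary 5.1.** Conditions (A1)–(A3) and (B1) follow from the formulas. For $p\ge\rho$ and small $\bar c$, the step is $O(\|\bar c\|)$, and $-\langle c,p^+-p\rangle/\eta$ equals
$$\|\bar c\|^2,\qquad\sum_{k,l}p_k[c_k-c_l]_+^2,\qquad\sum_{k,l}p_kp_l[c_k-c_l]_+^2$$
for the projection, Smith and replicator dynamics, respectively. Since $\sum_{k,l}[c_k-c_l]_+^2=n\|\bar c\|^2$, condition (B2) holds. A small total cost difference keeps two-route shares near $\frac12$, so (B3) holds with $\gamma=\eta/2$, $\eta/2$ and $\eta/4$.

Let route 1 be cheaper by $a/\eta$ on day 0 and dearer by $b/\eta$ on day 1. The shares return to $\frac12$ when
$$b=\min\{a,1\},\qquad b=\frac a{1+a},\qquad b=\frac a{1-a^2/4},$$
respectively. The first formula holds for all $a>0$ and the other two for $0<a<1$. These histories are testable. For a predictable rule, part 3 of Theorem 4.4 would give $\eta^0a=\eta^1b$. But $b/a$ is not constant in any of the three cases.

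The dynamics are therefore not predictable, and by Proposition 2.4 they are not CULO. Each can produce an arbitrarily small positive two-route share, so Theorem 4.2 gives the last assertion. ∎

**Proof of Corollary 5.2.** Let a fraction $\mu_j>0$ of the travelers use step size $\eta_j$. The aggregate shares are a smooth, symmetric function of the differences between the summed costs. Its Jacobian is negative definite on zero-sum vectors. This gives admissibility, (B1) and (B3). If all shares are at least $\rho$, those differences are bounded, and (B2) follows by compactness.

If the rule were CULO, one-day histories with two routes would give $\sum_j\mu_j\tanh(\eta_jz)=\tanh(\eta z)$ for some $\eta$ and all $z$. The linear and cubic terms yield
$$\sum_j\mu_j\eta_j^3=\Big(\sum_j\mu_j\eta_j\Big)^3 .$$
By strict convexity all $\eta_j$ are equal, contrary to the hypothesis. Theorems 4.1 and 4.2 now apply. ∎
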